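# Local solutions of bilevel programming problems under refinement of a discrete lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider smooth bilevel problems in which an unconstrained leader chooses $y\in\mathbb R^n$ and the follower minimizes $F(x)-y^\top x$, with $F$ strongly convex, over a discrete set which becomes dense in $\mathbb R^n$. Local optimistic solutions can accumulate only in the region where the two partial gradients of the upper level objective have a nonpositive inner product. Suppose that this objective is separable up to a multiple of $x^\top y$, and that a convexity and a nondegeneracy condition hold. Then the possible limits of the sets of local optimistic solutions are exactly the closed sets between a Pareto set and that region. For $n\ge2$, $F=\frac12\|x\|^2$ and a strongly convex separable objective with bounded Hessian, we also determine the least number of local optimistic solutions of a discretization of accuracy $\varepsilon$. It is $\Delta/(2\varepsilon)+O(\log(1/\varepsilon))$ with an explicit constant $\Delta$, whereas uniform grids can produce order $\varepsilon^{-n}$.

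**Key words:** Bilevel programming, discrete parametric optimization, regions of stability, local solutions, discretization, Pareto critical points.

## 1 Introduction

In a bilevel programming problem a leader chooses $y$, a follower answers with an optimal solution $x$ of a problem parametrized by $y$, and the leader's cost $g(x,y)$ depends on both decisions [2]. Problems with discrete variables are studied for instance in [6, 12]. Fanghänel [5] treats a follower who minimizes $F(x)-y^\top x$, with $F$ strongly convex, over a discrete set $S$. The leader's optimistic and pessimistic solution functions are then discontinuous in general, and [5] gives conditions for their local minima in terms of the radial subdifferential.

In that work $S$ is fixed. We ask where the local solutions go when $S$ becomes finer, and how many of them a good choice of $S$ can avoid.

The stability results in [9, 10] concern global solutions and optimal values. Royset [10] admits discretized lower level sets but leaves local solutions aside. Jiang et al. [8] discretize and convexify the lower level, and compare the local minima of the resulting problem with those of its penalized version. It is known that reformulating a bilevel problem can create local solutions [3]. It is also known that small oscillating perturbations of a function can have local minimizers filling an open set in the limit [1]. Here the perturbation is tied to the geometry of $S$. We know of no earlier description of the possible limits, or of the least number of local solutions.

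The paper is organized as follows. Section 2 states the problem and Section 3 collects basic facts. Section 4 gives necessary conditions for limit points of local solutions. In Section 5 we show, for $g=a(x)+b(y)+\kappa x^\top y$, that strict Pareto points of an associated bicriteria problem are limit points for every refinement. Section 6 constructs refinements with a prescribed limit set. Under convexity and nondegeneracy this characterizes all limits for such $g$ (Corollary 9). Section 7 determines the least number of local optimistic solutions, up to a logarithmic term, for a quadratic lower level and a strongly convex separable $g$ (Theorem 12).

Gradients are column vectors, and $U_r(y)$ is the open Euclidean ball of radius $r$ about $y$. A set $T$ is *$h$-dense for* $W$ if $\operatorname{dist}(w,T)\le h$ for all $w\in W$. The constant $C$ may change from line to line.

## 2 Refinements of a discrete lower level

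We study the problem

$$\min\{g(x,y):y\in\mathbb R^n,\ x\in\Psi_S(y)\},\qquad \Psi_S(y)=\operatorname{Argmin}\{f(x,y):x\in S\},\tag{1}$$

under the following assumptions.

1. $f(x,y)=F(x)-y^\top x$, where $F\in C^3(\mathbb R^n)$ and, for some $\theta>0$ and all $x,z$,
$$F(z)\ge F(x)+\langle\nabla F(x),z-x\rangle+\theta\|z-x\|^2 .$$
2. $g\in C^2(\mathbb R^n\times\mathbb R^n)$.
3. $S\subseteq\mathbb R^n$ is nonempty and discrete: the distances between its points have a positive lower bound.

The optimistic and pessimistic solution functions are

$$\phi_o(y)=\min_{x\in\Psi_S(y)}g(x,y),\qquad \phi_p(y)=\max_{x\in\Psi_S(y)}g(x,y).$$

Their sets of local minimizers are denoted by $L_o(S)$ and $L_p(S)$.

If $S$ is replaced by $\mathbb R^n$, the follower answers with $\xi(y)=(\nabla F)^{-1}(y)$, and the leader minimizes $\bar\phi(y)=g(\xi(y),y)$. Put

$$c(y)=\nabla_xg(\xi(y),y),\qquad d(y)=\nabla_yg(\xi(y),y),\qquad H(y)=\nabla^2F(\xi(y)).$$

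Then $\nabla\bar\phi=H^{-1}c+d$. Our results are expressed through

$$\sigma(y)=\langle c(y),d(y)\rangle,\qquad \mathcal C=\{y:\ 0\in\operatorname{conv}\{H(y)^{-1}c(y),\,d(y)\}\}.$$

The closed set $\mathcal C$ contains the stationary points of $\bar\phi$ and is contained in $\{\sigma\le0\}$.

**Definition 1.** *A sequence $\{S_k\}$ of discrete sets is a refinement if $\operatorname{dist}(x,S_k)\to0$ for every $x\in\mathbb R^n$.*

For sets $L_k$, the set $\operatorname{Liminf}L_k$ consists of all $y$ with $\operatorname{dist}(y,L_k)\to0$. The set $\operatorname{Limsup}L_k$ consists of all $y$ for which this holds along a subsequence. Both are closed. If they coincide, we call their common value the limit of $\{L_k\}$.

**Example 1.** Let $F(x)=\frac12\|x\|^2$ and $g(x,y)=\frac12\|x-p\|^2+\frac12\|y-q\|^2$ with $p\ne q$. The only stationary point of $\bar\phi$ is $(p+q)/2$. The set $\mathcal C$ is the segment $[p,q]$, and $\{\sigma\le0\}$ is the closed ball having this segment as a diameter.

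For $S=h\mathbb Z^n$ the problem splits into $n$ scalar problems. A point $y$ belongs to $L_o(S)$ exactly if each $y_i$ either equals $q_i$ or is a point of $h(\mathbb Z+\frac12)$ strictly between $p_i$ and $q_i$. As $h\to0$, these points fill the box with opposite corners $p$ and $q$. We will see that the limits obtainable from arbitrary refinements are precisely the closed sets between the segment and the ball.

## 3 Some remarks on local solutions

The region of stability of $x\in S$ is $R(x)=\{y:x\in\Psi_S(y)\}$. We use the following facts from [5, Lemmas 1 and 2]. The set $R(x)$ is closed and convex with nonempty interior, and $\Psi_S=\{x\}$ on its interior. Each $\Psi_S(y)$ is finite, and $\Psi_S(y')\subseteq\Psi_S(y)$ for $y'$ near $y$. Consequently, near $y\in R(x)$ the region $R(x)$ coincides with

$$\{y':\ \langle y'-y,z-x\rangle\le0\ \text{ for all }z\in\Psi_S(y)\}.\tag{2}$$

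For $x,z\in\Psi_S(y)$, the equality $f(x,y)=f(z,y)$ and strong convexity give

$$\langle y-\nabla F(x),z-x\rangle\ge\theta\|z-x\|^2 .\tag{3}$$

The next lemma is the part of the optimality criteria of [5, Section 7] that we need.

**Lemma 1.** *Let $x\in\Psi_S(y)$ and $N_x(y)=\operatorname{cone}(\Psi_S(y)-x)$.*

1. *If $y\in L_o(S)$ and $g(x,y)=\phi_o(y)$, or if $y\in L_p(S)$, then $-\nabla_yg(x,y)\in N_x(y)$.*
2. *If $x$ is the only minimizer of $g(\cdot,y)$ on $\Psi_S(y)$ and $-\nabla_yg(x,y)\in\operatorname{int}N_x(y)$, then $y\in L_o(S)$.*

*Proof.* 1. In the optimistic case $\phi_o\le g(x,\cdot)$ on $R(x)$, with equality at $y$. In the pessimistic case $g(x,y')=\phi_p(y')\ge\phi_p(y)\ge g(x,y)$ for $y'\in\operatorname{int}R(x)$ near $y$. In both cases $y$ is a local minimizer of $g(x,\cdot)$ on $R(x)$. Now apply (2) and Farkas' lemma.

2. By (2), $y$ is a local minimizer of $g(x,\cdot)$ on $R(x)$. Near $y$, the other points of $\Psi_S(y)$ give values larger than $\phi_o(y)$. □

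**Lemma 2.** *For each compact $K$ there is $C$, independent of $S$, such that $\|x-\xi(y)\|\le C\operatorname{dist}(\xi(y),S)$ whenever $y\in K$, $x\in\Psi_S(y)$ and $\operatorname{dist}(\xi(y),S)\le1$.*

*Proof.* Let $z\in S$ be nearest to $\xi(y)$. Then
$$\theta\|x-\xi(y)\|^2\le f(x,y)-f(\xi(y),y)\le f(z,y)-f(\xi(y),y)\le C\|z-\xi(y)\|^2.\qquad\square$$

Along a refinement, the follower's answers therefore converge to $\xi$, and both solution functions converge to $\bar\phi$, uniformly on compact sets.

## 4 Necessary conditions for limit points

**Theorem 3.** *For every refinement,*
$$\operatorname{Limsup}L_o(S_k)\subseteq\{\sigma\le0\},\qquad \operatorname{Limsup}L_p(S_k)\subseteq\{d=0\}.$$

*Proof.* Let $y^k\in L_o(S_k)$ converge to $\bar y$ along a subsequence, and let $x^k\in\Psi_{S_k}(y^k)$ attain $\phi_o(y^k)$. Write $c^k,d^k$ for the partial gradients of $g$ at $(x^k,y^k)$. For $z\in\Psi_{S_k}(y^k)$, Taylor's formula and (3) give
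$$0\le g(z,y^k)-g(x^k,y^k)\le\Big\langle c^k+\tfrac C\theta\big(y^k-\nabla F(x^k)\big),\,z-x^k\Big\rangle .$$
By Lemma 1, $-d^k$ is a nonnegative combination of the vectors $z-x^k$. Hence
$$\Big\langle c^k+\tfrac C\theta\big(y^k-\nabla F(x^k)\big),\,d^k\Big\rangle\le0 .$$
Since $x^k\to\xi(\bar y)$, we obtain $\sigma(\bar y)\le0$.

If $y^k\in L_p(S_k)$, let $x^k$ instead minimize $\langle d(\bar y),\cdot\rangle$ on $\Psi_{S_k}(y^k)$. Lemma 1 gives $\langle d(\bar y),d^k\rangle\le0$, and in the limit $d(\bar y)=0$. □

The equation $d(y)=0$ is the leader's first-order condition in the game where both players move simultaneously. A minimizer of $\bar\phi$ with $d\ne0$ thus has a neighborhood which eventually contains no local pessimistic solution. In Example 1 such solutions can accumulate only at $q$.

## 5 Limit points common to all refinements

In this section let

$$g(x,y)=a(x)+b(y)+\kappa\,x^\top y,\qquad \kappa\in\mathbb R.\tag{4}$$

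The last term covers payments between leader and follower. Define

$$A_S(y)=\min_{x\in\Psi_S(y)}(a+\kappa F)(x),\qquad B_S(y)=b(y)-\kappa\min_{x\in S}f(x,y),$$
$$A(y)=(a+\kappa F)(\xi(y)),\qquad B(y)=b(y)-\kappa f(\xi(y),y).$$

Then $\phi_o=A_S+B_S$ and $\bar\phi=A+B$. Moreover $\nabla A=H^{-1}c$ and $\nabla B=d$. So $\mathcal C$ is the Pareto critical set of $(A,B)$ in the sense of Smale [11].

**Lemma 4.** *For $g$ as in (4), the function $A_S$ is lower semicontinuous. A point $y$ lies in $L_o(S)$ if and only if it is a local minimizer of $B_S$ on $\{A_S\le A_S(y)\}$.*

*Proof.* Near $y$ we have $\Psi_S(y')\subseteq\Psi_S(y)$. So there is $\gamma>0$ such that, near $y$, either $A_S(y')=A_S(y)$ or $A_S(y')\ge A_S(y)+\gamma$. The function $B_S$ is continuous, because $\min_Sf(\cdot,y)$ is finite and concave in $y$. Both assertions follow. □

The lemma allows us to use the constraint scalarization of multicriteria optimization [4].

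**Theorem 5.** *Let $g$ be as in (4). Suppose that, in some closed ball $U$ about $\bar y$, the inequalities $A(y)\le A(\bar y)$ and $B(y)\le B(\bar y)$ hold together only for $y=\bar y$. Then $\bar y\in\operatorname{Liminf}L_o(S_k)$ for every refinement. If $A$ and $B$ are strictly convex, this applies to every $\bar y\in\mathcal C$.*

*Proof.* Let $y^k$ minimize $B_{S_k}$ on the compact set $\{y\in U:A_{S_k}(y)\le A_{S_k}(\bar y)\}$, which contains $\bar y$. By Lemma 2, $A_{S_k}\to A$ and $B_{S_k}\to B$ uniformly on $U$. Every cluster point of $\{y^k\}$ therefore satisfies both inequalities, so $y^k\to\bar y$. For large $k$ the point $y^k$ is interior to $U$, and Lemma 4 gives $y^k\in L_o(S_k)$.

In the strictly convex case, each $\bar y\in\mathcal C$ is the unique minimizer of a convex combination of $A$ and $B$. □

## 6 Refinements with a prescribed limit set

We return to a general $g$. To remove local solutions outside $\mathcal C$, we place the feasible points densely on finitely many curves. The curves follow common descent directions, as used in multicriteria optimization [7, 11].

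**Lemma 6.** *Let $K$ be compact, and let $W$ be a compact neighborhood of $\xi(K)$ disjoint from $\xi(\mathcal C)$. For every sufficiently small $h>0$ there is a finite set $S^0$, $h$-dense for $W$, such that $L_o(S)\cap K=\emptyset$ for every discrete $S$ with $S\cap W=S^0\cap W$.*

*Proof.* i) *The curves.* Put $\hat c=c\circ\nabla F$ and $\hat e=(Hd)\circ\nabla F$. On $W$ the segment $[\hat c,\hat e]$ misses the origin. Separation and a partition of unity give a smooth, compactly supported vector field $v$ for which $\langle\hat c,v\rangle$ and $\langle\hat e,v\rangle$ are nonpositive everywhere and at most $-1$ near $W$. Let $\Phi_s$ be its flow.

The function $g(x,\nabla F(x))$ has gradient $\hat c+\hat e$. It is bounded and nonincreasing on each orbit, and it drops by a fixed amount within a fixed time after each visit to $W$. Hence an orbit meeting $W$ is injectively parametrized and lies in $W$ only for a bounded set of times.

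Take a finite subset of $W$ which is $h/2$-dense for $W$. Keep one of its points from each orbit that meets it, and call the resulting set $Z$. Choose $T$ such that $\Phi_s(w)\notin W$ for $w\in Z$ and $|s|\ge T-1$. Set
$$S^0=\{\Phi_{l\tau}(w):\ w\in Z,\ l\in\mathbb Z,\ |l\tau|\le T\}.$$
For small $\tau>0$ this set is $h$-dense for $W$.

ii) *A descent direction.* The constants in this step do not depend on $h$ or $\tau$. Suppose that $y\in L_o(S)\cap K$, and let $x\in\Psi_S(y)$ attain $\phi_o(y)$. By Lemma 2, each $z\in\Psi_S(y)$ lies within $O(h)$ of $\xi(y)$. For small $h$ and $\tau$, the points $z$ and $\Phi_{\pm\tau}(z)$ therefore belong to $S^0\cap W\subseteq S$.

Consider the $C^2$ function
$$\chi(z)=\langle\nabla F(z)-y,v(z)\rangle=\tfrac{d}{ds}f(\Phi_s(z),y)\big|_{s=0}.$$
For $z\in\Psi_S(y)$ the inequalities $f(\Phi_{\pm\tau}(z),y)\ge f(z,y)$ imply $|\chi(z)|\le C\tau$. Taylor's formula then gives a constant $C_1$ with
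$$\langle\nabla\chi(x),z-x\rangle\le C_1(\tau+\|z-x\|^2),\qquad z\in\Psi_S(y).$$
Define
$$r=\nabla\chi(x)+\tfrac{2C_1}{\theta}(\nabla F(x)-y)=\nabla^2F(x)v(x)+O(h).$$
By (3),

$$\langle r,z-x\rangle\le C_1(\tau-\|z-x\|^2),\qquad z\in\Psi_S(y).\tag{5}$$

Furthermore, there is $s_0>0$ such that, for small $h$ and $0<s\le s_0$,

$$\begin{aligned}
\langle\nabla_yg(x,y),r\rangle&=\langle\hat e(x),v(x)\rangle+O(h)<0,\\
g(\Phi_s(x),y)-g(x,y)&=s\big(\langle\hat c(x),v(x)\rangle+O(h+s)\big)<0,\\
\langle r,\Phi_{-s}(x)-x\rangle&=-s\big(\langle\nabla^2F(x)v(x),v(x)\rangle+O(h+s)\big)<0.
\end{aligned}\tag{6}$$

iii) *The choice of $\tau$.* The map $(w,s)\mapsto\Phi_s(w)$ is continuous and injective on the compact set $Z\times[-T,T]$. So there is $\eta>0$, independent of $\tau$, such that image points at distance less than $\eta$ lie on one orbit and differ in time by at most $s_0$. Take $\tau\le\eta^2$.

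Let $z\in\Psi_S(y)$, $z\ne x$. If $\|z-x\|\ge\eta$, then $\langle r,z-x\rangle\le0$ by (5). Otherwise $z=\Phi_{\pm s}(x)$ with $0<s\le s_0$. The second line of (6) and the choice of $x$ exclude the plus sign, and the third line gives $\langle r,z-x\rangle<0$. Thus $\langle r,\cdot\rangle\le0$ on $N_x(y)$. By Lemma 1 this contradicts the first line of (6). □

Conversely, a local solution can be inserted wherever $\sigma$ is negative.

**Lemma 7.** *Let $\sigma(y)<0$. There are arbitrarily small compact neighborhoods $E$ of $\xi(y)$ and points $x^0,\dots,x^n\in E$ such that $y\in L_o(S)$ whenever $S\cap E=\{x^0,\dots,x^n\}$.*

*Proof.* Write $c,d,H$ for the values at $y$. Choose a basis $w^1,\dots,w^n$ whose cone has $-d$ in its interior. Take its vectors so close to $-d$ that $\langle c,w^l\rangle>0$ and $\langle Hd,w^l\rangle<0$. For small $t>0$ put
$$x^0=\xi(y)+td,\qquad E=\{x:f(x,y)\le f(x^0,y)\}.$$
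Since $\nabla_xf(x^0,y)=tHd+o(t)$, the ray from $x^0$ in direction $w^l$ enters the interior of $E$. Let $x^l\ne x^0$ be the point where it leaves $E$.

For $S$ as in the statement, $\Psi_S(y)=\{x^0,\dots,x^n\}$. As $t\to0$, the set $E$ shrinks to $\xi(y)$. For small $t$ we therefore have $g(x^l,y)>g(x^0,y)$ for $l\ge1$, and $-\nabla_yg(x^0,y)\in\operatorname{int}N_{x^0}(y)$. Lemma 1 applies. □

In the notation of [5], these solutions satisfy the sufficient condition $0\in\operatorname{int}\partial_{rad}\phi_o(y)$.

**Theorem 8.** *For every closed set $L\supseteq\mathcal C$ there is a refinement by finite sets with*
$$L\cap\operatorname{cl}\{\sigma<0\}\subseteq\operatorname{Liminf}L_o(S_k)\subseteq\operatorname{Limsup}L_o(S_k)\subseteq L .$$

*Proof.* Apply Lemma 6 with $h\le1/k$ to
$$K_k=\{y:\|y\|\le k,\ \operatorname{dist}(y,L)\ge2/k\},\qquad W_k=\xi\big(\{y:\|y\|\le k+1,\ \operatorname{dist}(y,L)\ge1/k\}\big).$$
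Add finitely many points outside $W_k$ to obtain a set which is $1/k$-dense for $U_k(0)$.

Choose a finite set $Y_k\subseteq\{y:\sigma(y)<0,\ \operatorname{dist}(y,L)<1/k\}$ which is $1/k$-dense for $L\cap\operatorname{cl}\{\sigma<0\}\cap U_k(0)$. For the points of $Y_k$ take neighborhoods $E$ from Lemma 7 which are pairwise disjoint, disjoint from $W_k$, and of diameter at most $1/k$. In each $E$ replace the existing points by those of that lemma.

The resulting set $S_k$ is $2/k$-dense for $U_k(0)$. It satisfies $Y_k\subseteq L_o(S_k)$ and $L_o(S_k)\cap K_k=\emptyset$. This gives the inclusions. □

Theorems 3, 5 and 8 together yield the characterization.

**Corollary 9.** *Let $g$ be as in (4), let $A$ and $B$ be strictly convex, and assume $\{\sigma\le0\}=\operatorname{cl}\{\sigma<0\}$. A set $L$ is the limit of $\{L_o(S_k)\}$ for some refinement if and only if $L$ is closed and*
$$\mathcal C\subseteq L\subseteq\{\sigma\le0\}.$$

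The assumption on $\sigma$ holds whenever $0$ is a regular value of $\sigma$. All the assumptions hold in Example 1. For general $g$ we do not determine which points of $\mathcal C$ can be avoided.

## 7 The least number of local optimistic solutions

Throughout this section we assume the following.

1. $n\ge2$ and $F(x)=\frac12\|x\|^2$, so $\Psi_S(y)$ consists of the points of $S$ nearest to $y$.
2. $g(x,y)=a(x)+b(y)$, with $mI\preceq\nabla^2a\preceq MI$ and $mI\preceq\nabla^2b$ for some $0<m\le M$.
3. The minimizers $p$ of $a$ and $q$ of $b$ are different. We normalize $a(p)=0$ and put $\Delta=a(q)$.

Fix a compact set $\Omega\supseteq\{b\le b(p)\}$.

**Definition 2.** *A discrete set $S$ has accuracy $\varepsilon$ if $|\phi_o-\bar\phi|\le\varepsilon$ on $\Omega$. The least cardinality of $L_o(S)$ among all such sets is denoted by $N(\varepsilon)$.*

Note that $\phi_o-\bar\phi=A_S-a$ and $B_S=b$. We will put the feasible points on level sets of $a$ and arrange that each level below $\Delta$ carries at most one local solution.

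Fix levels $0=s_0<s_1<\dots<s_J$ such that

$$s_{i+1}-s_i\le\frac{m}{2M}\,s_i\quad(1\le i<J),\qquad s_j=\Delta\ \text{ for some }j<J.\tag{7}$$

Let $\Sigma_i=\{a=s_i\}$. We call $S=T_0\cup\dots\cup T_J$ *layered* if each $T_i\subseteq\Sigma_i$ is finite and nonempty. A *solution of level $i$* is a point $y\in L_o(S)\setminus\{q\}$ with $A_S(y)=s_i$.

Let $y$ be such a point and $x\in\Psi_S(y)\cap T_i$. The polyhedron
$$\{y':\ \|y'-x\|\le\|y'-z\|\ \text{ for all }z\in S\text{ with }a(z)>s_i\}$$
contains $x$ and $y$ and is contained in $\{A_S\le s_i\}$. By Lemma 4 and convexity, $y$ is the unique minimizer of $b$ on it. Hence $b(y)\le b(x)$. Since $\nabla b(y)\neq0$, we also get

$$-\nabla b(y)=\mu(\bar z-x),\qquad \mu>0,\quad \bar z\in\operatorname{conv}\{z\in\Psi_S(y):a(z)>s_i\}.\tag{8}$$

In particular there is no solution of level $J$. Since $T_0=\{p\}$, there is at most one of level $0$.

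Now fix $1\le i<J$ and put
$$K=\{a\le s_i\},\quad K'=\{a\le s_{i+1}\},\quad \delta=\operatorname{dist}(\cdot,K),\quad \delta'=\operatorname{dist}(\cdot,\Sigma_{i+1}).$$
On $K'$ the function $\delta'$ is concave, so $\Gamma=\delta-\delta'$ is convex there. Let $\pi$ be the projection onto $K$. Strong convexity gives $\|\nabla a\|^2\ge2ma$. With $r_1=\sqrt{2ms_i}/M$ we obtain, for $y\in K'\setminus K$,

$$a(y)-s_i\ge\|\nabla a(\pi(y))\|\,\delta(y),\qquad \delta(y)\le\frac{s_{i+1}-s_i}{\sqrt{2ms_i}}\le\frac{r_1}4 .\tag{9}$$

Let $\nu=\nabla a/\|\nabla a\|$. If $z,z'$ both lie in $\Sigma_i$, or both in $\Sigma_{i+1}$, the Hessian bounds give
$$0\le\langle\nu(z'),z'-z\rangle\le\|z-z'\|^2/(2r_1).$$
Let $y$ be near the set $\{y\in K':\Gamma(y)=0\}$, and let $\pi'(y)$ be a nearest point of $\Sigma_{i+1}$. Then $\delta(y),\delta'(y)\le r_1/2$ by (9), and expanding squares yields

$$\tfrac12\|z-\pi'(y)\|^2\le\|y-z\|^2-\delta'(y)^2\le2\|z-\pi'(y)\|^2,\qquad z\in\Sigma_{i+1}.\tag{10}$$

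The same inequalities hold with $\pi,\delta,\Sigma_i$ in place of $\pi',\delta',\Sigma_{i+1}$. So on this neighborhood $\pi'$ is single-valued and continuous, and $\Gamma$ is $C^1$ with

$$\nabla\Gamma(y)=\frac{y-\pi(y)}{\delta(y)}+\frac{\pi'(y)-y}{\delta'(y)}.\tag{11}$$

Let $y^0$ minimize $b$ on the compact convex set $V=\{y\in K':\Gamma(y)\le0\}\subseteq\operatorname{int}K'$. If $i<j$, then $q\notin V$ and therefore $\Gamma(y^0)=0$. In this case put $x^0=\pi(y^0)$, $z^0=\pi'(y^0)$ and $r_0=\delta(y^0)$.

**Lemma 10.** *Let $1\le i<J$. Consider a sequence of layered sets in which $T_i,T_{i+1}$ are $\tau$-dense for $\Sigma_i,\Sigma_{i+1}$, with $\tau\to0$. Suppose that each has a solution $y$ of level $i$, with $x,\mu$ as in (8). Then $i<j$, $y\to y^0$, $\mu\to\mu_0>0$, and*
$$-\nabla b(y^0)=\mu_0(z^0-x^0)=\mu_0r_0\nabla\Gamma(y^0).$$
*Eventually $\Psi_S(y)\subseteq T_i\cup T_{i+1}$.*

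*Proof.* The points $y$ are bounded because $b(y)\le b(x)$. Pass to a subsequence with $y\to y^\infty$ and $x\to x^\infty$. Let $z^\infty$ be any cluster point of points $z\in\Psi_S(y)$ with $a(z)>s_i$.

The open ball about $y^\infty$ of radius $\|y^\infty-x^\infty\|$ misses $\Sigma_i\cup\Sigma_{i+1}$. Its boundary contains $x^\infty$ and $z^\infty$, where $a(x^\infty)=s_i$ and $a(z^\infty)\ge s_{i+1}$. The ball therefore lies in $\{s_i<a<s_{i+1}\}$. It follows that $\Gamma(y^\infty)=0$, $x^\infty=\pi(y^\infty)$ and $z^\infty=\pi'(y^\infty)$. In particular, all these points $z$ eventually lie in $T_{i+1}$.

By (8) and (11), $-\nabla b(y^\infty)$ is a nonnegative multiple of $\nabla\Gamma(y^\infty)$. Thus $y^\infty=y^0$. For $i\ge j$ we would have $y^0=q\in K$ and $\Gamma(y^0)<0$, so $i<j$. The remaining assertions follow from (8) and $y^0\ne q$. □

Many solutions of level $i$ may still lie near $y^0$. A small hole in the next layer leaves room for only one.

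**Lemma 11.** *Let $1\le i<j$ and $\hat x\in\Sigma_i$. For every sufficiently small $\rho>0$ there are a point $x^*\in\Sigma_i\setminus\{\hat x\}$, a relatively open set $D\subseteq\Sigma_{i+1}\cap U_{C\rho}(z^0)$ and a finite set $P\subseteq\Sigma_{i+1}\setminus D$ with the following property. A layered set has at most one solution of level $i$ provided that*

1. *$T_i$ contains $x^*$ and is $\rho^2$-dense for $\Sigma_i$;*
2. *$P\subseteq T_{i+1}\subseteq\Sigma_{i+1}\setminus D$, and $T_{i+1}$ is $\rho^2$-dense for $\Sigma_{i+1}\setminus D$.*

*Here $C$ does not depend on $\rho$.*

*Proof.* i) *The hole.* Since $n\ge2$, we can choose $x^*\in\Sigma_i\setminus\{\hat x\}$ with $\|x^*-x^0\|\le\rho^3$. Put
$$r=r_0+\rho^2,\quad y^*=x^*+r\nu(x^*),\quad D=\Sigma_{i+1}\cap U_r(y^*),\quad E=\Sigma_{i+1}\cap\partial U_r(y^*).$$
For $z\in\Sigma_{i+1}$,
$$\|z-y^*\|^2-r^2=\|z-y^0\|^2-r_0^2-2\rho^2\langle\nu(x^0),z-x^0\rangle+O(\rho^3).$$
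Moreover $\langle\nu(x^0),z^0-x^0\rangle=\|z^0-x^0\|^2/(2r_0)>0$. By (10) there is therefore $\gamma>0$, independent of $\rho$, with
$$\Sigma_{i+1}\cap U_{2\gamma\rho}(z^0)\subseteq D,\qquad D\cup E\subseteq U_{C\rho}(z^0).$$

Let $P\subseteq E$ be finite and $\rho^2$-dense for $E$. Let $\Pi$ be the orthogonal projection onto the tangent space of $\Sigma_{i+1}$ at $z^0$. In $U_{C\rho}(z^0)$ the surface is a graph of height $O(\rho^2)$ over its tangent plane. The set $\Pi D$ is bounded and open in the tangent space, and its boundary lies in $\Pi E$. Thus $\Pi D\subseteq\operatorname{conv}\Pi E$, and every point of $D$ is within $O(\rho^2)$ of $\operatorname{conv}P$. For all $w\in\mathbb R^n$ we get

$$\max_{z\in P}\langle w,z\rangle\ge\sup_{z\in D}\langle w,z\rangle-C\rho^2\|w\|\ge\langle w,z^0\rangle+\gamma\rho\|\Pi w\|-C'\rho^2\|w\|.\tag{12}$$

We claim that, for small $\rho$, every solution of level $i$ equals $y^*$. Otherwise take a sequence $\rho\to0$, layered sets satisfying conditions 1 and 2, and solutions $y\ne y^*$ of level $i$. Lemma 10 applies to this sequence. Let $x,\mu,\bar z$ be as in (8), and put
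$$v=y-y^0\to0,\qquad w=y-y^*=v+O(\rho^2),\qquad z'=\pi'(y).$$
For $u\in\Psi_S(y)$ and $u'\in S$, the inequality $\|y-u\|\le\|y-u'\|$ reads

$$2\langle w,u-u'\rangle\ge\|y^*-u\|^2-\|y^*-u'\|^2.\tag{13}$$

Below, $z$ denotes any point of $\Psi_S(y)\cap T_{i+1}$. By condition 2, $\|y^*-z\|\ge r$.

ii) *We show $w=o(\rho)$.* By (10), $\|x-\pi(y)\|\le2\rho^2$ and $\|z-z'\|\le2\operatorname{dist}(z',T_{i+1})$. The latter bound is $O(\rho)$, and it is at most $2\rho^2$ if $z'\notin D$. Since $\|y-x\|=\|y-z\|$, (10) also gives $\Gamma(y)=O(\rho^2)$. From (8) and (11) we obtain
$$-\nabla b(y)=\lambda\nabla\Gamma(y)+\mu(\bar z-z')+O(\rho^2),\qquad \lambda=\mu\delta(y)\to\lambda_0=\mu_0r_0 .$$

Inequality (13) with $u=z$ and $u'\in P$ shows that $\langle w,\bar z\rangle\ge\max_P\langle w,\cdot\rangle$. If $z'\in D$, then (12) yields $\langle w,\bar z-z'\rangle\ge-C\rho^2\|w\|$. If $z'\notin D$, the same follows from $\|\bar z-z'\|\le2\rho^2$. In both cases
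$$\langle v,\bar z-z'\rangle\ge-C\rho^2(\|v\|+\rho).$$
Convexity gives $\langle\nabla\Gamma(y^0),v\rangle\le\Gamma(y)\le\langle\nabla\Gamma(y),v\rangle$. Therefore
$$m\|v\|^2\le\langle\nabla b(y)-\nabla b(y^0),v\rangle\le(\lambda_0-\lambda)\Gamma(y)+C\rho^2(\|v\|+\rho)=o(\rho^2).$$
So $v$ and $w$ are $o(\rho)$.

iii) *The contradiction.* Convexity of $K$, and (13) with $u=x$ and $u'=x^*$, give
$$\|x-x^*\|^2\le\|y^*-x\|^2-r^2\le2\langle w,x-x^*\rangle .$$
Hence $\|x-x^*\|\le2\|w\|$ and $0\le\|y^*-x\|^2-r^2\le4\|w\|^2$. In particular $x-x^0=o(\rho)$.

Now (13) with $u=x$ and $u'\in P$ gives $\langle w,x\rangle\ge\max_P\langle w,\cdot\rangle$. By (12),
$$\langle w,z^0-x^0\rangle+\gamma\rho\|\Pi w\|\le o(\rho)\|w\|.$$
On the other hand, (13) with $u=z$ and $u'=x$ gives $\langle w,\bar z-x\rangle\ge-2\|w\|^2$. Since $\mu(\bar z-x)=-\nabla b(y)=\mu_0(z^0-x^0)+O(\|v\|)$, it follows that
$$\langle w,z^0-x^0\rangle\ge-o(\rho)\|w\|.$$

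Thus both $\Pi w$ and $\langle w,z^0-x^0\rangle$ are $o(\|w\|)$. But $z^0-x^0$ is not tangent to $\Sigma_{i+1}$ at $z^0$, because its inner product with the normal $z^0-y^0$ equals $\frac12\|z^0-x^0\|^2$. Hence $\|w\|=o(\|w\|)$, which contradicts $w\ne0$. □

**Theorem 12.** *Under assumptions 1–3 of this section, for $0<\varepsilon<\Delta$,*
$$\frac{\Delta}{2\varepsilon}\ \le\ N(\varepsilon)\ \le\ \frac{\Delta}{2\varepsilon}+\frac{4M}{m}\log\frac{2\Delta}{\varepsilon}+3 .$$

*Proof.* i) *The lower bound.* Let $S$ have accuracy $\varepsilon$ and let $s\in[0,\Delta]$. Let $\bar y$ minimize $b$ on $\{a\le s\}$. Then $b(\bar y)\le b(p)$, so $\bar y\in\Omega$ and $A_S(\bar y)\le s+\varepsilon$.

Let $y$ minimize $b$ on the closed set $\{A_S\le s+\varepsilon\}$. By Lemma 4, $y\in L_o(S)$. Also $b(y)\le b(\bar y)$, so $y\in\Omega$. If $a(y)<s$, then $y$ would be an interior minimizer of $b$ on $\{a\le s\}$. This would force $y=q$, contrary to $a(q)\ge s$. Hence $A_S(y)\ge a(y)-\varepsilon\ge s-\varepsilon$.

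The intervals $[A_S(y)-\varepsilon,A_S(y)+\varepsilon]$ with $y\in L_o(S)$ therefore cover $[0,\Delta]$. This proves the lower bound.

ii) *The levels.* Put $\eta=M/m$, $s_1=\varepsilon/2$ and
$$s_{i+1}=s_i+t_i,\qquad t_i=\frac{2\varepsilon}{1+4\eta\varepsilon/s_i}.$$
If one step would jump over $\Delta$, shorten it, so that $s_j=\Delta$ for some $j\ge2$. Stop at an index $J>j$ with $\Omega\subseteq\{a\le s_J\}$. Then (7) holds. Every unshortened step satisfies
$$1=\frac{t_i}{2\varepsilon}+2\eta\frac{t_i}{s_i}\le\frac{t_i}{2\varepsilon}+4\eta\log\frac{s_{i+1}}{s_i}.$$
Summing over $1\le i\le j-2$ shows that $j+1$ is at most the asserted upper bound.

iii) *The accuracy.* Let $y\in\Omega$, and let $z$ be a nearest point to $y$ in $X=\Sigma_0\cup\dots\cup\Sigma_J$. We claim that $|a(z)-a(y)|<\varepsilon$. We may assume $s_i<a(y)<s_{i+1}$, so that $z\in\Sigma_i\cup\Sigma_{i+1}$. For $i=0$ the claim is clear. Let $i\ge1$.

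If $z\in\Sigma_i$, convexity gives
$$a(y)-s_i\le\|\nabla a(y)\|\,\|y-z\|\le\|\nabla a(y)\|\,\delta'(y)\le s_{i+1}-a(y).$$
Thus $a(y)-s_i\le t_i/2<\varepsilon$.

If $z\in\Sigma_{i+1}$, then $\|z-y\|\le\delta(y)$, and (9) gives
$$s_{i+1}-a(y)\le\|\nabla a(z)\|\,\delta(y)\le\|\nabla a(\pi(y))\|\,\delta(y)+2M\delta(y)^2\le a(y)-s_i+\eta t_i^2/s_i .$$
Thus $s_{i+1}-a(y)\le\frac12t_i(1+\eta t_i/s_i)<\varepsilon$. The claim follows.

If sets $S\subseteq X$ become dense in $X$, limits of nearest points in $S$ are nearest points in $X$. By compactness there is $\tau>0$ such that a layered set has accuracy $\varepsilon$ whenever each $T_i$ is $\tau$-dense for $\Sigma_i$. By Lemma 10 we may decrease $\tau$ so that such a set has no solution of level $i\ge j$.

iv) *The layers.* For $1\le i<j$ write $z_i^0\in\Sigma_{i+1}$ for the point $z^0$ belonging to the index $i$. Put $\tau_j=\tau$. Apply Lemma 11 successively for $i=j-1,\dots,1$, with $\hat x=z^0_{i-1}$ for $i\ge2$ and any $\hat x$ for $i=1$. Denote the resulting objects by $\rho_i,x_i^*,D_i,P_i$.

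The hole $D_i$ shrinks to $z_i^0$ as $\rho_i\to0$, and $x_{i+1}^*\ne z_i^0$ when $i+1<j$. So at each stage we can take $\rho_i$ small enough that

- $\tau_i:=\rho_i^2\le\tau$;
- $x_{i+1}^*\notin D_i$ if $i+1<j$;
- every set which is $\tau_i$-dense for $\Sigma_{i+1}\setminus D_i$ is $\tau_{i+1}$-dense for $\Sigma_{i+1}$.

For $1\le i<j$ choose a finite set $T_{i+1}\subseteq\Sigma_{i+1}\setminus D_i$ which is $\tau_i$-dense for $\Sigma_{i+1}\setminus D_i$, contains $P_i$, and contains $x^*_{i+1}$ if $i+1<j$. Let $T_1$ contain $x_1^*$ and be $\tau_1$-dense for $\Sigma_1$. Let $T_0=\{p\}$, and take the remaining layers $\tau$-dense.

The resulting layered set has accuracy $\varepsilon$. Apart from $q$, it has at most one local optimistic solution on each of the levels $0,\dots,j-1$, and none on the others. Hence $N(\varepsilon)\le j+1$. □

The bounds in Theorem 12 do not involve $n$ or $\Omega$. The sets constructed are far from uniform, and we give no bound on their cardinality.

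**Example 2.** In Example 1 with $n\ge2$ we have $m=M=1$ and $\Delta=\frac12\|p-q\|^2$. Therefore
$$N(\varepsilon)=\frac{\|p-q\|^2}{4\varepsilon}+O\Big(\log\frac1\varepsilon\Big).$$
For $S=h\mathbb Z^n$, the function $A_S$ is constant on open cubes of side $h$. Since $\nabla a(q)\ne0$, accuracy $\varepsilon$ requires $h=O(\varepsilon)$ as $\varepsilon\to0$. If $p_i\ne q_i$ for all $i$, such a grid has at least a constant times $\varepsilon^{-n}$ local optimistic solutions.

## References

[1] A. Braides, Local Minimization, Variational Evolution and Γ-Convergence, Lecture Notes in Mathematics 2094, Springer, 2014

[2] S. Dempe, Foundations of Bilevel Programming, Kluwer, Dordrecht, 2002

[3] S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Mathematical Programming, 2012, Vol. 131, pp. 37–48

[4] M. Ehrgott, Multicriteria Optimization, 2nd edition, Springer, 2005

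[5] D. Fanghänel, Optimality criteria for bilevel programming problems using the radial subdifferential, preprint, TU Bergakademie Freiberg, 2005; also in: S. Dempe and V. Kalashnikov (eds.), Optimization with Multivalued Mappings, Springer, 2006 (we follow the numbering of the preprint)

[6] D. Fanghänel and S. Dempe, Bilevel programming with discrete lower level problems, Optimization, 2009, Vol. 58, pp. 1029–1047

[7] J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, Mathematical Methods of Operations Research, 2000, Vol. 51, pp. 479–494

[8] X. Jiang, I. Tsaknakis, P. Khanduri and M. Hong, A discretization approach for bilevel optimization with low-dimensional and non-convex lower-level, arXiv:2505.10830

[9] M. B. Lignola and J. Morgan, Stability of regularized bilevel programming problems, Journal of Optimization Theory and Applications, 1997, Vol. 93, pp. 575–596

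[10] J. O. Royset, On stability in optimistic bilevel optimization, arXiv:2408.13323

[11] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: M. Peixoto (ed.), Dynamical Systems, Academic Press, 1973, pp. 531–544

[12] L. N. Vicente, G. Savard and J. J. Júdice, Discrete linear bilevel programming problem, Journal of Optimization Theory and Applications, 1996, Vol. 89, pp. 597–614
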